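# Worst-Case Tensor Rank of Multivariate CDFs and Copulas: The Exact Least-Squares Exponent in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank factorization of a grid-sampled cumulative distribution function (CDF) yields a naive Bayes model that can represent any joint distribution on the grid. Whether it escapes the curse of dimensionality depends on the rank it needs. The published bounds are $\epsilon^{-1}$ up to logarithms when the number of variables $N$ is fixed, and the random-sampling bound $\epsilon^{-2}$ for root-mean-square error $\epsilon$ in any dimension. We determine the exponent between these regimes. As $N\to\infty$ and $\epsilon\to0$, at arbitrary relative speeds, the worst-case rank for root-mean-square error $\epsilon$ is
$$\Big(\inf_{1<p\le2}K(p)^N\epsilon^{-p}\Big)^{1+o(1)},$$
where $K(p)$ is defined by a spectral problem for a single variable. The formula is the same for unconstrained real factors, for valid CDF factors, and for weighted point masses. A deterministic polynomial-time algorithm attains the bound on empirical CDFs without forming the tensor. For the maximum error we do not obtain the exact exponent, but we prove the same two thresholds: the worst-case rank is $\epsilon^{-1+o(1)}$ if and only if $N=o(\log(1/\epsilon))$, and it is polynomially smaller than $\epsilon^{-2}$ if and only if $N=O(\log(1/\epsilon))$.

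## 1 Introduction

A joint distribution is much easier to work with once it is written as a mixture of a few product distributions. Marginals, conditionals and box probabilities then reduce to univariate calculations. Amiridi and Sidiropoulos [1] obtain such a mixture by sampling the CDF on a grid and fitting a constrained Canonical Polyadic (CP) decomposition by least squares. They show that the model is universal when the rank is large enough, and they propose it as a way around the curse of dimensionality.

Exact universality is expensive. With $I$ levels per variable, the available guarantee is rank $I^{N-1}$ [2]. The method therefore rests on the assumption that CDF tensors are *approximately* of low rank. This paper asks how far that assumption holds with no hypothesis on the distribution.

There is a simple benchmark. The empirical CDF of $R$ independent samples is a valid rank-$R$ model, with root-mean-square error of order at most $R^{-1/2}$. So rank $\epsilon^{-2}$ is available without any fitting. In fixed dimension, discrepancy theory lowers the exponent from $2$ to $1$, but its logarithmic factors grow so quickly with $N$ that the bounds soon become vacuous. The datasets in [1] have up to several dozen variables, so it is natural to let $N$ grow together with $\log(1/\epsilon)$.

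We find that the exponent moves continuously from $1$ to $2$ as the ratio $N/\log(1/\epsilon)$ goes from $0$ to $\infty$, and we identify the whole curve. Although the worst case ranges over all dependence structures and the approximation ranges over all CP tensors, the answer is determined by a problem in one variable.

### 1.1 Contributions

All statements concern the worst case over distributions and grids. Asymptotic statements assume $N\to\infty$ and $\epsilon\to0$.

- We determine the exact rank exponent for the normalized least-squares loss (Theorem 1). Dropping the "valid CDF" constraints does not improve it. When $N$ is proportional to $\log(1/\epsilon)$, copulas are already as hard as general distributions.
- We describe the curve at both ends (Theorem 2). With $c=N/\log(1/\epsilon)$, the exponent is $1+c\log(1/c)+O(c)$ for small $c$, and $2-(\log 4+o(1))/\log c$ for large $c$.
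- We identify the exact base of the curse of dimensionality. For $1<p<2$, the best constant in a rank bound $C_N\epsilon^{-p}$ satisfies $C_N^{1/N}\to K(p)>1$ (Corollary 3).
- For the maximum error, we beat the sampling exponent whenever $N\le c\log(1/\epsilon)$, however large the constant $c$ is. This range is optimal (Theorem 4).
- We give a deterministic algorithm that meets the least-squares bound using a weighted subset of the data (Proposition 5).

## 2 Background

### 2.1 Related work

**Tensor models of distributions:** Kargas, Sidiropoulos and Fu [2] proved that every joint probability mass function has a naive Bayes representation, and [1] carried this over to CDFs and copulas. Neither paper bounds the approximation error in terms of the rank.

**Approximation by point sets:** Aistleitner and Dick showed that every measure can be approximated on all orthants, to within $\epsilon$, by $O(N/\epsilon^2)$ points. They also gave the error bound $63\sqrt N(2+\log_2R)^{(3N+1)/2}/R$ for $R$ points (see [3] and the account in [4]). The latter improves on sampling only if $N=O(\log R/\log\log R)$. Aistleitner, Bilyk and Nikolov [4] obtained $C_N(\log R)^{N-1/2}/R$. Recent work settles the underlying coloring problem of Tusnády in each fixed dimension [5, 6, 7] and studies the hardest measure [8].

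In dimension proportional to the logarithm of the number of points, Chazelle and Lvov [9] proved that the combinatorial discrepancy of boxes can be polynomially large. Matoušek, Nikolov and Talwar [10] found its exponent for Boolean subcubes, using the multiplicativity of the $\gamma_2$ norm. These two papers are the closest predecessors of our lower bound. They concern colorings and give no bound on tensor rank. For Lebesgue measure in $L_2$, Wasilkowski and Woźniakowski [11] proved a dimension-free exponent below $1.48$. Corollary 3 shows that no dimension-free exponent below $2$ holds for all measures.

**Sources of the techniques:** The product lemma in Section 6.1 adapts Gallager's argument for parallel channels [12], in the form used for pure-state quantum channels by Burnashev and Holevo [13]. Our algorithm combines the matching of leading eigenfunctions, as in kernel quadrature [14], with a deterministic form of Bansal's rounding [15]. The lower bound combines a determinant estimate in the spirit of [16] with Warren's theorem [17], a standard tool that has also been applied to tensor approximation [18]. The gain $\exp(-\Omega(\log^2R/N))$ in Theorem 4 parallels approximate inclusion–exclusion [19], although our proof uses complex interpolation.

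### 2.2 Notation, Definitions, and Preliminaries

Logarithms are natural, $[I]=\{1,\dots,I\}$, and $C$ denotes an absolute constant. The Kronecker and entrywise products are $\otimes$ and $\circledast$. The Schatten norm $\|\mathbf B\|_{S_p}$ is the $\ell_p$ norm of the singular values of $\mathbf B$.

Once cut-offs are chosen, the last being $+\infty$, a random vector becomes a distribution $\mu$ on a grid $G=[I_1]\times\cdots\times[I_N]$. Its *CDF tensor* is $\mathcal F(\mathbf x)=\mu\{\mathbf y:\mathbf y\le\mathbf x\}$. We call $\mathcal F$ a *copula tensor* if all marginals of $\mu$ are uniform. We use the norms
$$\|\mathcal X\|_{\rm rms}=|G|^{-1/2}\|\mathcal X\|_F\ \le\ \|\mathcal X\|_\infty=\max_{\mathbf x}|\mathcal X(\mathbf x)|.$$
The first is the fitting criterion of [1], normalized by the size of the grid.

**Three models:** A model with $R$ components is a tensor $\sum_{h=1}^R\boldsymbol\lambda(h)\prod_n\mathbf A_n(x_n,h)$.

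- It is *unconstrained* if its parameters are arbitrary real numbers.
- It is *valid* if $\boldsymbol\lambda$ is a probability vector and each factor column is a CDF. This is the model of [1].
- It is *atomic* if, in addition, each column is the CDF of a point mass.

Let $R(N,\epsilon)$ be the least $R$ such that every CDF tensor of order $N$, on every grid, is within rms distance $\epsilon$ of a valid model with at most $R$ components. Define $R^{\rm cp}$ and $R^{\rm at}$ in the same way for unconstrained and atomic models. Then
$$R^{\rm cp}(N,\epsilon)\le R(N,\epsilon)\le R^{\rm at}(N,\epsilon).$$
A subscript $\infty$ indicates the maximum norm. All these quantities are nondecreasing in $N$, since one can append variables with a single level.

**Second-moment matrices:** Let $\mathbf L_I(x,y)=\mathbf 1(y\le x)$ for $x,y\in[I]$. For $\mathbf y\in G$ put
$$\boldsymbol\phi_{\mathbf y}=\bigotimes_{n=1}^N I_n^{-1/2}\,\mathbf L_{I_n}(:,y_n),\qquad \boldsymbol\Sigma_\mu=\sum_{\mathbf y}\mu(\mathbf y)\boldsymbol\phi_{\mathbf y}\boldsymbol\phi_{\mathbf y}^T .$$
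The map $\mathcal X\mapsto|G|^{-1/2}{\rm vec}(\mathcal X)$ turns the rms norm into the Euclidean norm. It sends the CDF tensor of $\mu$ to $\sum_{\mathbf y}\mu(\mathbf y)\boldsymbol\phi_{\mathbf y}$.

## 3 Methodology

### 3.1 A spectral problem in one variable

For a probability vector $\mathbf u$ on $[I]$, let $s_1(\mathbf u)\ge s_2(\mathbf u)\ge\cdots$ be the nonzero singular values of $I^{-1/2}\mathbf L_I\,{\rm diag}(\mathbf u)^{1/2}$. Their squares are the nonzero eigenvalues of $\boldsymbol\Sigma_{\mathbf u}$. For $p\ge0$ define
$$K_I(p)=\max_{\mathbf u}\sum_js_j(\mathbf u)^p,\qquad K(p)=\sup_IK_I(p).$$
For $0<p\le2$, the first problem maximizes a concave function over a simplex.

We always have $\sum_js_j^2\le1$, and a point mass at level $1$ gives $s_1=1$. Hence $K_I$ and $K$ are nonincreasing in $p$, are at least $1$, and equal $1$ for $p\ge2$. The *rank exponent* is
$$\gamma(c)=\inf_{1<p\le2}\{p+c\log K(p)\}\quad(0\le c<\infty),\qquad\gamma(\infty)=2 .$$

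**Theorem 1.** *Write $c_{N,\epsilon}=N/\log(1/\epsilon)$.*

*(a) For all $N\ge1$ and $0<\epsilon<1$,*
$$R^{\rm at}(N,\epsilon)\le10\inf_{1<p\le2}K(p)^N\epsilon^{-p}=10\,\epsilon^{-\gamma(c_{N,\epsilon})}.$$

*(b) If $N\to\infty$ and $\epsilon\to0$, at arbitrary relative speeds, then*
$$R^{\rm cp}(N,\epsilon)\ge\epsilon^{-\gamma(c_{N,\epsilon})+o(1)}.$$
*If $c_{N,\epsilon}\to c\in(0,\infty)$, this bound holds already for copula tensors with equal side lengths.*

*(c) Restrict the grids to $[I]^N$ for a fixed $I\ge2$, and let $c_{N,\epsilon}\to c\in(0,\infty)$ as $\epsilon\to0$. Then the worst-case rank in all three models is $\epsilon^{-\gamma_I(c)+o(1)}$, where $\gamma_I(c)=\inf_{0<p\le2}\{p+c\log K_I(p)\}$.*

The next result describes the curve. All proofs are in Section 6.

**Theorem 2.** *We have $K(p)=\infty$ for $p\le1$. For $1<p<2$ we have $K(p)>1$ and*
$$\frac{\pi^{-2}}{p-1}\le K(p)\le\frac{24}{p-1}.$$
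*As $\eta\downarrow0$, $K(2-\eta)=1+4^{-(1+o(1))/\eta}$. Consequently $\gamma$ is continuous and nondecreasing on $[0,\infty]$, $1<\gamma(c)<2$ for $0<c<\infty$, and*
$$\gamma(c)=1+c\log\tfrac1c+O(c)\quad(c\to0),\qquad\gamma(c)=2-\frac{\log4+o(1)}{\log c}\quad(c\to\infty).$$

### 3.2 Interpretation

**Corollary 3.** *For $1<p\le2$,*
$$\lim_{N\to\infty}\Big(\sup_{0<\epsilon<1}\epsilon^pR(N,\epsilon)\Big)^{1/N}=K(p).$$
*The same holds for $R^{\rm cp}$ and $R^{\rm at}$.*

Every improvement on the sampling exponent thus costs a factor exponential in $N$. However, the base approaches $1$ very quickly as $p\uparrow2$. For any fixed $b<\log 4$ and all large $N$, Theorems 1 and 2 give rank at most $20\,\epsilon^{-2+b/\log N}$.

For an empirical CDF built from $M\ge2$ observations, the natural accuracy is $\epsilon=M^{-1/2}$. Theorem 1 reaches it with at most $10M^{\gamma(2N/\log M)/2}$ hidden states. This is polynomially fewer than $M$ whenever $N=O(\log M)$.

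The agreement of the three models is a worst-case statement. For a particular distribution, such as a product distribution, general factors can do far better than point masses.

### 3.3 Uniform approximation

The maximum norm controls every orthant probability on the grid. It also controls the squared loss evaluated at the data points, which is used by the stochastic algorithm of [1].

**Theorem 4.** *Let $R\ge2$, $1<p\le2$ and $0<\theta<1$. Every CDF tensor of order $N$ is within maximum distance*
$$C\sqrt{N\log R}\ \min\Big\{\Big(\tfrac{24}{p-1}\Big)^{N/p}R^{-1/p},\ \ e^{16N\theta^2}R^{-1/2-\theta/6}\Big\}\tag{1}$$
*of an atomic model with $R$ components.*

*Suppose $N\to\infty$, $\epsilon\to0$ and $c_{N,\epsilon}\to c\in[0,\infty]$. In each of the three models, every limit point $g$ of $\log R_\infty(N,\epsilon)/\log(1/\epsilon)$ satisfies $g\ge\gamma(c)$. Moreover, $g=1$ if $c=0$, and*
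$$g\le1+c\log\frac{24e}{c}\quad(0<c\le1),\qquad g\le2-\frac1{288c+7}\quad(c<\infty).$$

Theorems 1, 2 and 4 give the two thresholds stated in the abstract, in both norms. For $N\ge\log R$, the choice $\theta=\log R/(192N)$ turns (1) into
$$C\sqrt{\frac{N\log R}{R}}\ \exp\Big(-\frac{\log^2R}{2304N}\Big).$$
This is $o(\sqrt{N/R})$ as long as $N=o(\log^2R/\log\log R)$.

## 4 Algorithmic approach

The algorithm preserves the leading $r$ principal components of the CDF exactly and rounds the weights to control the rest. Write $\{t\}$ for the fractional part of $t$.

> **Algorithm 1: spectral thinning of a CDF tensor**
>
> **Input:** a distribution $\mu$ on $M$ grid points and an integer $r\ge1$.
>
> 1. Let $\boldsymbol\Pi$ project onto the top $r$ eigenvectors of $\boldsymbol\Sigma_\mu$, or onto all of them if there are fewer. Put $\boldsymbol\psi_{\mathbf y}=\boldsymbol\phi_{\mathbf y}-\boldsymbol\Pi\boldsymbol\phi_{\mathbf y}$ and $\boldsymbol\xi=r\mu$. Define
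> $$\Psi(\boldsymbol\xi)=\Big\|\sum_{\mathbf y}(\xi_{\mathbf y}-r\mu(\mathbf y))\boldsymbol\psi_{\mathbf y}\Big\|^2+2\sum_{\mathbf y}\{\xi_{\mathbf y}\}(1-\{\xi_{\mathbf y}\})\|\boldsymbol\psi_{\mathbf y}\|^2 .$$
> 2. While $\boldsymbol\xi$ has at least $2r+2$ noninteger entries:
>    - Find $\mathbf z\ne0$, supported on those entries, with
>    $$\sum z_{\mathbf y}=0,\qquad\sum z_{\mathbf y}\boldsymbol\Pi\boldsymbol\phi_{\mathbf y}=0,\qquad\Big\|\sum z_{\mathbf y}\boldsymbol\psi_{\mathbf y}\Big\|^2\le2\sum z_{\mathbf y}^2\|\boldsymbol\psi_{\mathbf y}\|^2 .$$
>    - Follow each of the directions $\pm\mathbf z$ until a new entry becomes an integer. Keep the endpoint with the smaller $\Psi$.
>
> **Output:** the atomic model with weights $\boldsymbol\xi/r$.

**Proposition 5.** *Algorithm 1 returns a probability vector with at most $3r+1$ nonzero entries. Simultaneously for all $0<p\le2$, its rms error is at most*
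$$\sqrt2\,\Big(\frac1r\prod_{n=1}^NK_{I_n}(p)\Big)^{1/p}.$$
*It uses $O(NM^2+M^4)$ arithmetic operations, counting an $M\times M$ eigendecomposition as $O(M^3)$.*

The output satisfies the constraints of [1]. Any descent method for their least-squares objective therefore keeps this guarantee when initialized there.

## 5 Conclusions

In growing dimension, the worst-case least-squares rank of a CDF tensor is given, up to a factor $\epsilon^{-o(1)}$, by a spectral problem in one variable. A polynomial saving over random sampling can be guaranteed exactly when $N=O(\log(1/\epsilon))$, in both the rms and the maximum norm. The exact exponent in the maximum norm remains open. For large $c$, we show only that its distance from $2$ is at least of order $1/c$ and at most of order $1/\log c$.

## 6 Supplementary Material

### 6.1 The least-squares upper bound

The first lemma shows that dependence between the variables cannot increase the largest spectral sum.

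**Lemma 6.** *For every distribution $\mu$ on $G$ and $0<p\le2$, we have $\operatorname{tr}\boldsymbol\Sigma_\mu^{p/2}\le\prod_nK_{I_n}(p)$.*

**Proof:** The case $p=2$ follows from $\|\boldsymbol\phi_{\mathbf y}\|\le1$. Let $\alpha=p/2<1$. First take one variable, and let $\mathbf u$ maximize $\operatorname{tr}\boldsymbol\Sigma_{\mathbf u}^\alpha$. The vectors $\boldsymbol\phi_1,\dots,\boldsymbol\phi_I$ form a basis.

Suppose $\mathbf u(y)=0$ for some $y$. For $t\le1/2$, the matrix $(1-t)\boldsymbol\Sigma_{\mathbf u}+t\boldsymbol\phi_y\boldsymbol\phi_y^T$ dominates both $(1-t)\boldsymbol\Sigma_{\mathbf u}$ and $t(\boldsymbol\Sigma_{\mathbf u}+\boldsymbol\phi_y\boldsymbol\phi_y^T)$. The old eigenvalues therefore lose $O(t)$ in the objective, while a new eigenvalue contributes at least a constant times $t^\alpha$. For small $t$ this contradicts maximality.

So $\mathbf u$ has full support and $\boldsymbol\Sigma_{\mathbf u}$ is invertible. By the Lagrange condition, $\boldsymbol\phi_y^T\boldsymbol\Sigma_{\mathbf u}^{\alpha-1}\boldsymbol\phi_y$ does not depend on $y$. Averaging with respect to $\mathbf u$ shows that it equals $K_I(p)$.

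Now choose a maximizer $\mathbf u_n$ for each variable. Put $\mathbf W=\bigotimes_n\boldsymbol\Sigma_{\mathbf u_n}$ and $Q=\prod_nK_{I_n}(p)$. Then $\operatorname{tr}\mathbf W^\alpha=Q$, and $\boldsymbol\phi_{\mathbf y}^T\mathbf W^{\alpha-1}\boldsymbol\phi_{\mathbf y}=Q$ for every $\mathbf y\in G$. The function $\mathbf X\mapsto\operatorname{tr}\mathbf X^\alpha$ is concave on positive semidefinite matrices, so
$$\operatorname{tr}\boldsymbol\Sigma_\mu^\alpha\le\operatorname{tr}\mathbf W^\alpha+\alpha\operatorname{tr}\big[\mathbf W^{\alpha-1}(\boldsymbol\Sigma_\mu-\mathbf W)\big]=Q.\qquad\square$$

**Proof of Proposition 5:** *A direction exists.* Suppose there are $f\ge2r+2$ noninteger entries. Form the Gram matrix of the corresponding vectors $\boldsymbol\psi_{\mathbf y}/\|\boldsymbol\psi_{\mathbf y}\|$, reading $0/0$ as $0$. Its trace is at most $f$, so fewer than $f/2$ eigenvalues exceed $2$. Require $(z_{\mathbf y}\|\boldsymbol\psi_{\mathbf y}\|)_{\mathbf y}$ to be orthogonal to their eigenvectors. This implies the inequality in Step 2. The other two conditions add at most $r+1\le f/2$ linear equations, so there is a nonzero solution.

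*The output is sparse.* Each step fixes a new entry at an integer, so there are at most $M$ steps. The entries remain nonnegative and sum to $r$. At the end, at most $r$ entries are positive integers and at most $2r+1$ are nonintegers.

*The error is small.* By the inequality in Step 2, $\Psi$ is a concave quadratic on the segment between the two endpoints. Hence $\Psi$ never increases. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\boldsymbol\Sigma_\mu$. Initially,
$$\Psi\le2r\sum_{\mathbf y}\mu(\mathbf y)\|\boldsymbol\psi_{\mathbf y}\|^2=2r\sum_{j>r}\sigma_j .$$
Lemma 6 gives $\sigma_{r+1}\le(Q/r)^{2/p}$, and therefore
$$\sum_{j>r}\sigma_j\le(Q/r)^{(2/p)(1-p/2)}\,Q=r\,(Q/r)^{2/p}.$$
The projected part of the CDF never changes. So the final squared error is at most $\Psi/r^2\le2(Q/r)^{2/p}$.

*The tensor is not needed.* We have $\langle\boldsymbol\phi_{\mathbf y},\boldsymbol\phi_{\mathbf y'}\rangle=\prod_n(I_n+1-\max(y_n,y_n'))/I_n$. This Gram matrix takes $O(NM^2)$ operations to compute. Factoring it gives an isometric copy of the vectors in $\mathbb R^M$, where each step costs $O(M^3)$. $\square$

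**Proof of Theorem 1(a) and the upper bound in (c):** Take $r=\lceil2Q\epsilon^{-p}\rceil$. The error is at most $\epsilon$, and $3r+1\le6Q\epsilon^{-p}+4\le10Q\epsilon^{-p}$. Finally, $Q\le K(p)^N$, and $Q=K_I(p)^N$ on the grid $[I]^N$. $\square$

### 6.2 The function $K$

For a complex matrix $\mathbf B$ and $p\ge1$, define the norm
$$\kappa_p(\mathbf B)=\max_{\nu,\mu}\big\|{\rm diag}(\nu)^{1/2}\,\mathbf B\,{\rm diag}(\mu)^{1/2}\big\|_{S_p},$$
where $\nu$ and $\mu$ range over probability vectors on the rows and columns. By homogeneity, a block of the weighted matrix with row mass $a$ and column mass $b$ has $S_p$ norm at most $\sqrt{ab}\,\kappa_p(\mathbf B)$. Also, $\kappa_2(\mathbf B)$ is the largest absolute entry, and the all-ones matrix $\mathbf J$ has $\kappa_p(\mathbf J)=1$.

A *comparison matrix* has entries $\mathbf 1(f(x)<g(y))$, or entries $\mathbf 1(f(x)\ge g(y))$, for real functions $f$ and $g$.

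**Lemma 7.** *Let $1<p\le2$ and $C_p=(1-2^{1/p-1})^{-1}$. For every comparison matrix $\mathbf U$ and every $\mathbf B$ of the same size, $\kappa_p(\mathbf B\circledast\mathbf U)\le C_p\,\kappa_p(\mathbf B)$. Moreover, $C_{3/2}<5$ and $C_p^p\le24/(p-1)$.*

**Proof:** Fix $\nu$ and $\mu$. Arrange the row and column indices in one list so that $\mathbf U(x,y)=1$ exactly when $x$ precedes $y$. The total weight of the list is $2$.

Choose a pivot such that the parts strictly before and strictly after it each have at most half the weight. The rows at or before the pivot and the columns at or after it form an all-ones block of $\mathbf U$. Every other nonzero entry has both indices in the same part. Recurse on the two parts.

At depth $\ell\ge0$ this produces at most $2^\ell$ blocks, with disjoint rows and disjoint columns. The row and column masses of each block sum to at most $2^{1-\ell}$, so their geometric mean is at most $2^{-\ell}$. These blocks of the weighted matrix together have $S_p$ norm at most $2^{\ell/p-\ell}\kappa_p(\mathbf B)$. Summing over $\ell$ proves the inequality.

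For the constants, $C_{3/2}<5$ by direct evaluation. The bound $1-2^{-t}\ge t/2$ on $[0,1]$ gives $C_p\le4/(p-1)$. Hence $C_p^p\le16e^{1/e}/(p-1)\le24/(p-1)$. $\square$

**Proof of Theorem 2:**

*Near $p=1$.* Lemma 7 with $\mathbf B=\mathbf J$ gives $K(p)\le24/(p-1)$. For uniform $\mathbf u$, the classical formula for the singular values of $\mathbf L_I$ gives
$$s_j=\Big(2I\sin\frac{(2j-1)\pi}{4I+2}\Big)^{-1}\ge\max\Big\{\frac1{\pi j},\frac1{2I}\Big\},\qquad j\in[I].\tag{2}$$
Thus $K(p)\ge\pi^{-p}\sum_{j\ge1}j^{-p}$. This is infinite for $p\le1$, and at least $\pi^{-2}/(p-1)$ for $1<p\le2$.

*Lower bound near $p=2$.* Let $p=2-\eta\in(1,2)$ and $a=1/I$. Put masses $1-a$ and $a$ on levels $1$ and $2$. A $2\times2$ Gram determinant gives $s_1s_2=a(1-a)$, so $s_2\ge a(1-a)$. Testing the matrix against the square roots of the row and column weights gives $s_1\ge1-a^2$. Hence
$$K(p)-1\ge a^2\big(a^{-\eta}(1-a)^2-2\big).$$
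This is positive for large $I$. Taking $I=\lceil(2+\delta)^{1/\eta}\rceil$, letting $\eta\downarrow0$, and then letting $\delta\downarrow0$ gives
$$\liminf_{\eta\downarrow0}\ \eta\log(K(2-\eta)-1)\ge-\log4 .$$

*Upper bound near $p=2$.* Fix $I$ and $\mathbf u$, and write $\mathbf L_I=\mathbf J-\mathbf U$ with $\mathbf U(x,y)=\mathbf 1(x<y)$. Put $\widetilde{\mathbf U}=I^{-1/2}\mathbf U\,{\rm diag}(\mathbf u)^{1/2}$ and $a=\|\widetilde{\mathbf U}\|_F$. Then $\sum_js_j^2=1-a^2$. If $a=0$, the only singular value is $1$, so assume $a>0$.

For $k\ge0$, group together the columns $y$ whose tail mass $\sum_{y'\ge y}\mathbf u(y')$ lies in $(2^{-k-1},2^{-k}]$. This group has mass at most $2^{-k}$. If $y^*$ is its largest element, its nonzero entries lie in the rows $x<y^*$. The mass of those rows times the tail mass of $y^*$ is at most $a^2$. So the rows have mass at most $\min(1,2^{k+1}a^2)$. Since $\kappa_{3/2}(\mathbf U)\le5$,
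$$\|\widetilde{\mathbf U}\|_{S_{3/2}}\le5\sum_{k\ge0}\min\big(2^{-k/2},\sqrt2\,a\big)\le Ca\log(e/a).$$

As $\mathbf J$ has rank one, $s_{j+1}$ is at most the $j$-th singular value of $\widetilde{\mathbf U}$. In particular, $\tau^2:=\sum_{j\ge2}s_j^2\le a^2$. Let $\eta\le1/4$ and $T=(C\log(e/a))^3/a$. Hölder's inequality between the exponents $2$ and $3/2$ gives
$$\sum_{j\ge2}s_j^p\le\tau^{2-4\eta}\big(Ca\log(e/a)\big)^{3\eta}=\tau^{2-4\eta}a^{4\eta}\,T^\eta\le\tau a\,T^\eta\le\frac{a^2+\tau^2}2\,T^\eta .$$
Also $s_1^p=(1-a^2-\tau^2)^{p/2}\le1-p(a^2+\tau^2)/2$. Therefore
$$\sum_js_j^p-1\le\frac{a^2+\tau^2}2\,(T^\eta-p).$$

Fix $0<\delta<1$, and choose $B_\delta\ge1$ with $T\le B_\delta a^{-1-\delta}$ for all $0<a\le1$. The right side can be positive only if
$$a^{1+\delta}\le B_\delta\,p^{-1/\eta}\le2B_\delta\,2^{-1/\eta},$$
and it is always at most $B_\delta a^{2-2\eta}$. These estimates are uniform in $I$ and $\mathbf u$. They give $\limsup_{\eta\downarrow0}\eta\log(K(2-\eta)-1)\le-(\log4)/(1+\delta)$. Now let $\delta\downarrow0$.

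*Consequences for $\gamma$.* As an infimum of nondecreasing affine functions, $\gamma$ is concave and nondecreasing, hence continuous on $(0,\infty)$. There it exceeds $1$ because $K(p)\to\infty$ as $p\downarrow1$. It is below $2$ because $\log K(2-\eta)=o(\eta)$.

For $c\le1$, the expansion follows from $\log K(1+t)=\log(1/t)+O(1)$ and
$$\min_{0<t\le1}\{t+c\log(1/t)\}=c+c\log(1/c).$$

For $c\to\infty$, put $\eta_\pm=(1\pm\delta)\log4/\log c$. Then $c\log K(2-\eta_-)=o(\eta_-)$, while $c\log K(2-\eta_+)\to\infty$. Since $K$ is monotone,
$$2-\eta_+\le\gamma(c)\le2-(1-o(1))\eta_- .$$
Letting $\delta\downarrow0$ gives the second expansion. The two expansions also give continuity at $0$ and $\infty$. $\square$

### 6.3 The lower bound

We use Warren's theorem in the following form [17, 20]: $k\ge v$ real polynomials of degree at most $d$ in $v$ variables take at most $(8edk/v)^v$ sign patterns in $\{-,0,+\}^k$. Repeating each polynomial $v$ times gives the bound $(8edk)^v$ for every $k\ge1$.

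**Lemma 8.** *Let $I\ge2$, and let $\mu$ be a distribution on $[I]^N$ such that $\boldsymbol\Sigma_\mu$ has at least $m\ge1$ eigenvalues of size at least $t^2$. Let $0<\epsilon\le t/(40I)$. If every copula tensor on $[I]^N$ is within rms distance $\epsilon$ of a real tensor of rank at most $R$, then*
$$R+1\ge\frac{m}{NI\log(8eNI^N/\epsilon)} .$$

**Proof:** *A large parallelepiped.* For an $m$-element set $Y\subset[I]^N$, let $\Delta_Y$ be the Gram determinant of $(\boldsymbol\phi_{\mathbf y})_{\mathbf y\in Y}$. By the Cauchy–Binet formula, $\sum_Y\Delta_Y\prod_{\mathbf y\in Y}\mu(\mathbf y)$ is the $m$-th elementary symmetric function of the eigenvalues of $\boldsymbol\Sigma_\mu$. It is therefore at least $t^{2m}$. Since $\sum_Y\prod_{\mathbf y\in Y}\mu(\mathbf y)\le1/m!$, some $Y$ has
$$\Delta_Y\ge m!\,t^{2m}\ge(mt^2/e)^m .$$
For this $Y$, the set
$$P=\Big\{\sum_{\mathbf y\in Y}w_{\mathbf y}\boldsymbol\phi_{\mathbf y}:\ 0\le w_{\mathbf y}\le\frac1{mI}\Big\}$$
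has $m$-dimensional volume at least $(t/(I\sqrt{em}))^m$. A ball of radius $2\epsilon$ meets its linear span in volume at most $(2\epsilon\sqrt{2\pi e/m})^m$. So the number of such balls needed to cover $P$ is at least
$$\Big(\frac{t}{2e\sqrt{2\pi}\,I\epsilon}\Big)^m\ge e^m.\tag{3}$$

*Completion to a copula.* Each $w$ is a measure of total mass $|w|\le1/I$. Let $w^{(n)}$ be its $n$-th marginal. Then $d_n(i)=(1/I-w^{(n)}(i))/(1-|w|)$ is a probability vector, and $w+(1-|w|)\bigotimes_nd_n$ has uniform marginals. The added term has a CDF tensor of rank one. Hence every element of $P$, viewed as a tensor with entries in $[0,1]$, is within $\epsilon$ of a tensor of rank at most $R+1$.

*Counting.* Replace each entry $g$ of such an approximant by $\epsilon\cdot\#\{1\le k\le1/\epsilon:\ g\ge k\epsilon\}$, where $k$ ranges over integers. This is within $\epsilon$ of the value of $g$ clipped to $[0,1]$, and clipping does not increase the error. The rounded tensors therefore cover $P$ with radius $2\epsilon$.

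A rounded tensor is determined by the signs of at most $I^N/\epsilon$ polynomials of degree $N$ in the $(R+1)NI$ factor entries, with the weights absorbed into the factors. There are thus at most $(8eNI^N/\epsilon)^{(R+1)NI}$ rounded tensors. Comparison with (3) proves the lemma. $\square$

To count large eigenvalues, take a univariate distribution $\mathbf u$ and a probability vector $\mathbf q$ on its nonzero singular values. Associate with them the pair
$$D=\sum_jq_j\log\frac1{s_j(\mathbf u)},\qquad H=\sum_jq_j\log\frac1{q_j}.$$
Let $\mathcal A$ be the convex hull of these pairs over all $I\ge2$. It contains $(0,0)$. By Jensen's inequality, $H-pD\le\log\sum_js_j^p$, with equality when $q_j\propto s_j^p$. Hence
$$\sup_{(D,H)\in\mathcal A}(H-pD)=\log K(p)\qquad(p\ge0).\tag{4}$$

**Lemma 9.** *Let $(D,H)\in\mathcal A$ and $\delta>0$. There is an $I\ge2$ such that, for all large $N$, some $\mu$ on $[I]^N$ satisfies the hypothesis of Lemma 8 with $t=e^{-N(D+\delta)}$ and $m\ge\frac12e^{N(H-\delta)}$.*

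**Proof:** Write $(D,H)$ as a finite convex combination, with weights $\beta_a$, of pairs arising from $(\mathbf u_a,\mathbf q_a)$. We may give all the $\mathbf u_a$ the same number of levels. Indeed, replacing $I$ by $kI$ and moving level $y$ to $k(y-1)+1$ preserves the Gram matrix of the vectors $\boldsymbol\phi_y$.

Assign $\beta_aN+O(1)$ variables to type $a$, and let $\mu$ be the resulting product distribution. The nonzero eigenvalues of $\boldsymbol\Sigma_\mu$ are the products $\prod_ns_{j_n}^2$, where each factor comes from the type of variable $n$.

Draw the indices $j_n$ independently from the corresponding $\mathbf q_a$. By the law of large numbers, with probability at least $1/2$ both
$$\prod_ns_{j_n}\ge e^{-N(D+\delta)}\quad\text{and}\quad\prod_nq_{j_n}\le e^{-N(H-\delta)} .$$
This event must contain at least $\frac12e^{N(H-\delta)}$ index sequences. $\square$

**Proof of Theorem 1(b) and the lower bound in (c):** Since $\gamma$ is continuous on $[0,\infty]$, we may pass to a subsequence along which $c_{N,\epsilon}\to c$.

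*Case $0<c<\infty$.* For $d\ge0$ let $h(d)=\sup\{H:(D,H)\in\mathcal A,\ D\le d\}$. This function is concave and nondecreasing. By (4) with $p=2$, it satisfies $0\le h(d)\le2d$.

At any $d>0$ it has a supergradient $p\ge0$. Every $(D,H)\in\mathcal A$ then satisfies $H\le h(d)+p(D-d)$, so (4) gives
$$h(d)\ge pd+\log K(p).$$
Thus $K(p)$ is finite, which forces $p>1$. If $p>2$, the right side is at least its value at $p=2$. Therefore, for $0<d<1/c$,
$$c\,h(d)\ge\inf_{1<p\le2}\{pcd+c\log K(p)\}\ge\gamma(c)-2(1-cd).\tag{5}$$

Choose $0<\delta<1/c-d$ and $(D,H)\in\mathcal A$ with $D\le d$ and $H\ge h(d)-\delta$. The number $I$ from Lemma 9 is fixed, so eventually $\epsilon\le e^{-N(D+\delta)}/(40I)$. The denominator in Lemma 8 is $O(\log^2(1/\epsilon))$. Hence the rank $R$ needed for copula tensors on $[I]^N$ satisfies
$$\liminf\frac{\log(R+1)}{\log(1/\epsilon)}\ge c\,(h(d)-2\delta).$$
Let $\delta\downarrow0$ and $d\uparrow1/c$, and use (5).

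For part (c), repeat this argument with $\mathcal A$ built from the single value of $I$, so that $K_I$ replaces $K$. Now any supergradient $p\ge0$ may occur. The value $p=0$ is covered by the infimum over $0<p\le2$, because $K_I(p)\le K_I(0)$.

*Case $c=\infty$.* For any finite $c'>0$, use only $\lfloor c'\log(1/\epsilon)\rfloor$ variables. The exponent is then at least $\gamma(c')$, which tends to $2$ as $c'\to\infty$.

*Case $c=0$.* Fix $N_0$. Since $N\to\infty$, we may use only $N_0$ variables. Let $I$ be the largest integer with $(2I)^{-N_0}\ge40I\epsilon$, and let $\mu$ be uniform on $[I]^{N_0}$. By (2), Lemma 8 applies with $m=I^{N_0}$ and $t=(2I)^{-N_0}$. As $I$ has order $\epsilon^{-1/(N_0+1)}$, the exponent is at least $(N_0-1)/(N_0+1)$. This tends to $1=\gamma(0)$ as $N_0\to\infty$. $\square$

**Proof of Corollary 3:** The upper bound is Theorem 1(a). For the lower bound, use (4) to choose $(D,H)\in\mathcal A$ with $H-pD\ge\log K(p)-\delta$. Apply Lemmas 8 and 9 with $\epsilon=e^{-N(D+\delta)}/(40I)$. Since $R^{\rm cp}\ge1$,
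$$2\epsilon^pR^{\rm cp}(N,\epsilon)\ge\epsilon^p\big(R^{\rm cp}(N,\epsilon)+1\big)\ge\frac{K(p)^Ne^{-4\delta N}}{O(N^2)} .$$
Take $N$-th roots and let $\delta\downarrow0$. $\square$

### 6.4 The maximum norm

Lemma 6 uses the product structure of the grid weights. For the maximum norm we need a spectral bound under arbitrary weights on both sides.

**Lemma 10.** *For any two finite lists of points in $\mathbb R^N$, let $\mathbf Z(\mathbf x,\mathbf y)=\mathbf 1(\mathbf y\le\mathbf x)$. Then $\kappa_p(\mathbf Z)\le(24/(p-1))^{N/p}$ for $1<p\le2$. If $1/p=1/2+\theta/6$ with $0<\theta<1$, then also $\kappa_p(\mathbf Z)\le e^{16N\theta^2}$.*

**Proof:** The matrix $\mathbf Z$ is an entrywise product of $N$ comparison matrices, so Lemma 7 gives the first bound.

For the second, put $\mathbf U_n(\mathbf x,\mathbf y)=\mathbf 1(x_n<y_n)$. For complex $b$, define
$$\mathbf Z_b=\big(\mathbf J-(1-b)\mathbf U_1\big)\circledast\cdots\circledast\big(\mathbf J-(1-b)\mathbf U_N\big).$$
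Then $\mathbf Z_0=\mathbf Z$, and each entry of $\mathbf Z_b$ is a nonnegative integer power of $b$. This observation and Lemma 7 give
$$\kappa_2(\mathbf Z_b)\le1\quad\text{if }|b|\le1,\qquad\kappa_{3/2}(\mathbf Z_b)\le(1+5|1-b|)^N .$$

On the strip $0\le\operatorname{Re}z\le1$, consider the bounded analytic function
$$b(z)=\frac{\sin(\pi(z-\theta)/2)}{\sin(\pi(z+\theta)/2)} .$$
It satisfies $b(\theta)=0$. For real $t$, we have $|b(it)|=1$ and
$$b(1+it)=\exp\Big(2i\arctan\big(\tan\tfrac{\pi\theta}2\,\tanh\tfrac{\pi t}2\big)\Big),$$
so $|1-b(1+it)|\le\pi\theta$.

Fix $\nu$ and $\mu$, and put $\mathbf M(z)={\rm diag}(\nu)^{1/2}\,\mathbf Z_{b(z)}\,{\rm diag}(\mu)^{1/2}$. The three-lines theorem for Schatten norms [21] states that a bounded analytic matrix function on the strip satisfies
$$\|\mathbf M(\theta)\|_{S_p}\le\sup_t\|\mathbf M(it)\|_{S_2}^{1-\theta}\ \sup_t\|\mathbf M(1+it)\|_{S_{3/2}}^{\theta},\qquad\frac1p=\frac{1-\theta}2+\frac{2\theta}3 .$$
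The right side is at most $(1+5\pi\theta)^{N\theta}\le e^{16N\theta^2}$. $\square$

The cost in Lemma 10 is quadratic in $\theta$, while the gain in $1/p$ is linear. This is why a polynomial saving survives for every finite $c$.

**Proof of Theorem 4:** We use two published facts. The factorization norm $\gamma_2$ equals $\kappa_1$ [22]. Every real matrix $\mathbf B$ with $k$ distinct rows admits a sign vector $\boldsymbol\chi$ with
$$\|\mathbf B\boldsymbol\chi\|_\infty\le C\gamma_2(\mathbf B)\sqrt{\log(2k)},$$
which is a consequence of Banaszczyk's theorem [10].

Let $(p,A)$ be either pair of exponent and bound from Lemma 10. Take a list of $m$ grid points, with $m$ even, as the columns of $\mathbf Z$, and take all grid points as its rows. There are at most $(m+1)^N$ distinct rows. Since the rank is at most $m$, Hölder's inequality gives $\kappa_1(\mathbf Z)\le m^{1-1/p}A$. So the points have a two-coloring whose imbalance on every orthant is at most
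$$\Delta=CA\,m^{1-1/p}\sqrt{N\log m}.$$

One of the orthants contains all the points. Recoloring at most $\Delta/2$ points therefore makes the two classes equal in size, with imbalance at most $2\Delta$ on every orthant. Keeping one class changes the empirical CDF by at most $2\Delta/m$.

Approximate the given distribution arbitrarily well by a list of $2^kR$ equally weighted points, and halve $k$ times, as in the transference argument of [4]. Since $1/p\ge1/2$, the errors sum to at most
$$CA\sum_{j\ge1}(2^jR)^{-1/p}\sqrt{N\log(2^jR)}\le C'A\,R^{-1/p}\sqrt{N\log R},$$
with $C'$ absolute. This proves (1).

The bound $g\ge\gamma(c)$ follows from Theorem 1(b), because the maximum norm dominates the rms norm. For finite $c$ and $R$ a power of $1/\epsilon$, the factor $\sqrt{N\log R}$ is $\epsilon^{-o(1)}$. Thus (1) yields
$$g\le p+c\log\frac{24}{p-1}\qquad\text{and}\qquad g\le\frac{1+16c\theta^2}{1/2+\theta/6}.$$
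In the first bound, take $p=1+c$ if $0<c\le1$, and let $p\downarrow1$ if $c=0$. In the second, take $\theta=1/(96c+2)$. Then $16c\theta^2\le\theta/6$, and
$$g\le\frac{6+\theta}{3+\theta}=2-\frac1{288c+7}.\qquad\square$$
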